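# A Sharp Threshold for the Asymptotic Optimality of the OPT Model Average Estimator

Claude

*Autonomous unpublished manuscript*

The OPT estimator of Liang, Zou, Wan, and Zhang (2011) averages $N$ least squares fits, choosing its weights from a three-parameter family by minimizing an estimate of mean squared error. Its known optimality holds for a fixed number of models and a restricted weight set. We prove a finite sample oracle inequality over the unrestricted family, for any design and any collection of submodels. We assume at most $n/2$ regressors, a bounded average squared signal, and errors that are normal or satisfy a transportation inequality. Let $\bar c\le n/2$ bound the magnitude of the exponent on the residual variance in the weights. When the full model is correct, the estimator is asymptotically optimal once the oracle risk, in units of the error variance, dominates $\min(N,\log n)+\bar c^2/n$. Exponentially many models are therefore allowed. With $N$ unrestricted the threshold is sharp: for every such sequence $\bar c$, optimality fails in some normal linear model whose oracle risk has order $\log n+\bar c^2/n$.

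KEY WORDS: All-subset averaging; Asymptotic optimality; Mutual information; Oracle inequality; Smoothed AIC; Transportation inequality.

## 1. INTRODUCTION

The performance of a model average estimator depends on how its weights are chosen. One approach converts model selection scores into weights, as in the smoothed AIC and BIC methods of Buckland, Burnham, and Augustin (1997) and the exponential weights of Leung and Barron (2006). Another minimizes an estimate of the risk of the average, as in the Mallows method of Hansen (2007).

Liang et al. (2011) joined the two approaches. For $N$ regression models with sizes $q_i$ and residual variances $\hat\sigma_i^2$, they considered the weights

$$
\lambda_i(a,b,c)=\frac{a^{q_i}(n-q_i)^b(\hat\sigma_i^2)^c}{\sum_{j=1}^N a^{q_j}(n-q_j)^b(\hat\sigma_j^2)^c} \tag{1}
$$

on the set $\mathcal D=\{(a,b,c):a>0,\ b\ge0,\ -\bar c\le c\le0\}$. Their OPT estimator uses the triple that minimizes an approximately unbiased risk estimate. Their Theorem 3 shows that its loss is asymptotically the smallest within a subset $\mathcal D_0$, on which the unbiased models receive total weight at most $1-\rho$ for some $\rho>0$. The selected triple is assumed to lie in $\mathcal D_0$. The largest risk of a candidate must also be negligible against the square of the oracle risk, so a single candidate with risk of order $n$ requires the oracle risk to dominate $n^{1/2}$. Both $N$ and $\bar c$ are treated as constants. The authors conjectured that $\rho>0$ could be dropped and left this problem open.

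Much has since been learned about the Mallows method. Wan, Zhang, and Zou (2010) treated nonnested models, and Zhang (2021) obtained optimality when the oracle risk dominates $N^2$. Peng, Li, and Yang (2025) gave much weaker conditions for nested models. Improving on Bellec (2018), Peng (2026) showed that the minimax excess loss over the whole weight simplex has order $N$ for $N\le n^{1/2}$ and order $\{n\log(eN/n^{1/2})\}^{1/2}$ for larger $N$. These results use a wider benchmark than (1), and for general collections they deteriorate as $N$ grows. They also do not cover the OPT criterion, which has an extra term for the dependence of the weights on the data. Bellec and Zhang (2021) and Barnhard (2026) studied unbiased risk tuning of nonlinear estimators, assuming normal errors with known variance and Lipschitz or other smoothness conditions.

This article determines how large the oracle risk must be for the OPT estimator to be optimal on all of $\mathcal D$. Under Conditions (C1) and (C2) below, with a correct full model and $\bar c\le n/2$, it suffices that the oracle risk dominate

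$$
\sigma^2\{\min(N,\log n)+\bar c^2/n\}.
$$

For bounded $N$ and $\bar c$, this only asks that the oracle risk diverge. For $\bar c=O(n^{1/2})$, growth faster than $\log n$ is enough, even when all subsets are averaged and the number of regressors is proportional to $n$. We show that neither $\log n$ nor $\bar c^2/n$ can be reduced in the worst case over designs. The conjecture of Liang et al. (2011) thus holds above this threshold, and a two-model example shows that it is false without some condition on the oracle risk.

The proof combines Maurey's sampling argument (Pisier 1981), also used for aggregation by Bellec (2018) and Peng (2026), with the control of selection bias by mutual information (Russo and Zou 2016; Xu and Raginsky 2017). We bound this information by its symmetrized version, whose role for Gibbs weights was studied by Aminian et al. (2021), and obtain tail bounds by the conditioning argument of Marton (1996). The new step is Lemma A.2. It bounds the information in a sample of models through the dispersion of their fits, and bounds that dispersion through the loss of their average. The number of models does not enter.

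Section 2 sets out the model and the estimator. Section 3 gives the optimality results, Section 4 shows that they are sharp, and Section 5 concludes. Proofs are in the Appendix.

## 2. MODEL SETUP AND ESTIMATORS

We observe the $n\times1$ vector

$$
y=\mu+\varepsilon,\qquad E\varepsilon=0,\quad \operatorname{cov}(\varepsilon)=\sigma^2I_n,
$$

with $\mu$ and $\sigma^2$ unknown. The nonrandom matrix $H=(X:Z)$ has full column rank $p=k+m$. It contains $k$ focus regressors $X$ and $m$ auxiliary regressors $Z$. Let $P$ be the projection onto its column space. We call the full model correct if $P\mu=\mu$.

The candidates are any $N\le2^m$ distinct submodels, each containing $X$ and some columns of $Z$. Let $P_i$ be the projection of the $i$th model and $q_i$ its rank. Put

$$
\hat\mu_i=P_iy,\qquad \hat\sigma_i^2=\|y-\hat\mu_i\|^2/n,\qquad \hat\sigma^2=\|y-Py\|^2/(n-p).
$$

For $w$ in the unit simplex of $\mathbb R^N$, let $\hat\mu(w)=\sum_iw_i\hat\mu_i$ and $L_n(w)=\|\hat\mu(w)-\mu\|^2$. Let $R_n(w)=EL_n(w)$, with $w$ held fixed in the expectation. The oracle risk $\xi_n$ is the infimum of $R_n$ over the simplex.

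With $\lambda=\lambda(a,b,c)$, the criterion of Liang et al. (2011) for estimating $\mu$ can be written, as in their equation (A.18),

$$
\hat R(a,b,c)=\|y-\hat\mu(\lambda)\|^2+2\hat\sigma^2\sum_i\lambda_iq_i-n\hat\sigma^2
-\frac{4c\hat\sigma^2}{n}\sum_i\lambda_i\frac{\hat\mu(\lambda)'(y-\hat\mu_i)}{\hat\sigma_i^2}. \tag{2}
$$

Since $\mathcal D$ is not compact, we take any measurable triple at which (2) is within $\hat\sigma^2/n$ of its infimum over $\mathcal D$. We denote its weight vector by $\hat\lambda$, so that $\hat\mu(\hat\lambda)$ is the OPT estimator. If $\hat\sigma^2=0$, all weights are set to $1/N$. The benchmark is the smallest realized loss in the family,

$$
L_n^*=\inf_{(a,b,c)\in\mathcal D}L_n(\lambda(a,b,c)).
$$

We impose two conditions, with a constant $C_0\ge1$.

**(C1)** $p\le n/2$ and $\mu'\mu\le C_0n\sigma^2$.

**(C2)** The law $\nu$ of $\varepsilon/\sigma$ satisfies $W_2^2(Q,\nu)\le2C_0\,\mathrm{KL}(Q\|\nu)$ for every probability measure $Q$ on $\mathbb R^n$.

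Here $W_2^2(Q,\nu)$ is the smallest mean squared distance between two random vectors with laws $Q$ and $\nu$, and KL is the Kullback–Leibler divergence. The bound on $\mu$ is condition (21) of Liang et al. (2011). Normal errors satisfy (C2) with $C_0=1$ (Talagrand 1996). More generally, (C2) follows from a logarithmic Sobolev inequality (Otto and Villani 2000). Throughout, $C$ denotes a constant that depends only on $C_0$ and may change between appearances.

## 3. ACCURACY OF THE CRITERION AND OPTIMAL WEIGHT CHOICE

Our results are expressed through

$$
\Delta_n(c)=\min(N,\log n)+\frac{c^2}{n}+\frac{p\,\|\mu-P\mu\|^4}{n^2\sigma^4},\qquad \Delta_n=\Delta_n(\bar c). \tag{3}
$$

The last term comes from the bias of $\hat\sigma^2$ and vanishes when the full model is correct. It never exceeds $C_0(p/n)L_n^*/\sigma^2$, because $L_n^*\ge\|\mu-P\mu\|^2$. It is therefore negligible relative to $L_n^*/\sigma^2$ whenever $p=o(n)$.

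### 3.1 A Uniform Bound on the Error of the Criterion

Let $T_n=\|\varepsilon\|^2-n\hat\sigma^2$, which does not depend on the weights.

**Theorem 1.** Assume (C1) and (C2), and let $1\le u\le n/(50C_0)$. With probability at least $1-Ce^{-u}$, the following hold simultaneously for all $a>0$, $b\ge0$, and $-n/2\le c\le0$:

$$
|\hat R(a,b,c)-T_n-L_n(\lambda)|\le C\sigma\Delta^{1/2}\{L_n(\lambda)+\sigma^2\Delta\}^{1/2}, \tag{4}
$$

$$
R_n(\lambda)\le C\{L_n(\lambda)+\sigma^2\Delta\}, \tag{5}
$$

where $\lambda=\lambda(a,b,c)$ and $\Delta=\Delta_n(c)+u$.

*Proof.* See the Appendix.

The error in (4) depends on the loss of the average itself. The risks of the individual candidates do not appear, so poor models need not be screened out.

### 3.2 Finite Sample and Asymptotic Optimality

The next theorem is our main result.

**Theorem 2.** Assume (C1), (C2), and $0\le\bar c\le n/2$.

(i) For every $u\ge1$, with probability at least $1-Ce^{-u}$,

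$$
L_n(\hat\lambda)^{1/2}\le (L_n^*)^{1/2}+C\sigma(\Delta_n+u)^{1/2}. \tag{6}
$$

Moreover, $\{EL_n(\hat\lambda)\}^{1/2}\le(EL_n^*)^{1/2}+C\sigma\Delta_n^{1/2}$.

(ii) Let $n\to\infty$ with $C_0$ fixed. If $L_n^*/(\sigma^2\Delta_n)\to\infty$ in probability, then

$$
L_n(\hat\lambda)/L_n^*\xrightarrow{p}1. \tag{7}
$$

(iii) The condition in (ii) holds if

$$
\xi_n/(\sigma^2\Delta_n)\to\infty. \tag{8}
$$

In (8), $\xi_n$ may be replaced by $\inf_{w\in\mathcal W_n}R_n(w)$ for any nonrandom weight sets $\mathcal W_n$ with $\Pr(\hat\lambda\in\mathcal W_n)\to1$.

*Proof.* See the Appendix.

To compare this with Theorem 3 of Liang et al. (2011), take their normal linear model with $k$, $m$, and $\bar c$ fixed. Then $\Delta_n$ is bounded. Their assumptions place $\hat\lambda$ in a restricted weight set on which the smallest risk diverges, so part (iii) gives (7). This implies their conclusion, since $L_n^*\le\inf_{\mathcal D_0}L_n\le L_n(\hat\lambda)$. Their rate condition (22) is thus replaced by mere divergence, which they noted to be necessary for (22).

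Theorem 2 also covers all-subset averaging with correct models among the candidates. Suppose that $\mu=X\beta+Z\gamma$, where the columns of $Z$ are orthonormal and orthogonal to $X$. If $v_j$ is the total weight of the models containing the $j$th column, then

$$
R_n(w)=k\sigma^2+\sum_{j=1}^m\{(1-v_j)^2\gamma_j^2+v_j^2\sigma^2\}.
$$

If $s_n$ coefficients satisfy $|\gamma_j|\ge\sigma$, it follows that $\xi_n\ge s_n\sigma^2/2$. Under (C1) and (C2), the OPT estimator over all $2^m$ models is then asymptotically optimal whenever $s_n/\log n\to\infty$ and $\bar c^2=o(ns_n)$.

Because (4) depends on $c$ rather than on $\bar c$, a penalty can replace the choice of $\bar c$.

**Corollary 1.** Under the conditions of Theorem 1, let $\tilde\lambda$ minimize $\hat R(a,b,c)+K_0\hat\sigma^2c^2/n$, to within $\hat\sigma^2/n$, over $a>0$, $b\ge0$, and $-n/2\le c\le0$. If $K_0$ exceeds a constant depending only on $C_0$, then with probability at least $1-Ce^{-u}$,

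$$
L_n(\tilde\lambda)\le\inf_{a,b,c}\big[(1+C/K_0)L_n(\lambda(a,b,c))+CK_0\sigma^2\{\Delta_n(c)+u\}\big],
$$

where the infimum is over the same range.

*Proof.* See the Appendix.

## 4. SHARPNESS OF THE CONDITION

We first show that the restriction $\rho>0$ cannot be removed unconditionally. Related failures of Mallows averaging were found by Fang, Yuan, and Tian (2023) and Xu and Zhang (2024).

**Example 1.** Let $k=m=1$, $\mu=X\beta$, and $\varepsilon\sim N(0,I_n)$, and average the narrow and full models. Let $z_0$ and $z$ be the coordinates of $\varepsilon$ along $X$ and along the part of $Z$ orthogonal to $X$. The weight $\pi$ of the full model can take any value in $(0,1)$. The loss is $z_0^2+\pi^2z^2$, so $L_n^*=z_0^2$. Up to a term free of the weights, (2) equals $(1-\pi)^2z^2+2\hat\sigma^2\pi$ plus a nonnegative term that vanishes at $c=0$. Hence $\hat\pi=(1-z^{-2})_++o_p(1)$, and

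$$
\frac{L_n(\hat\lambda)}{L_n^*}\xrightarrow{d}1+\frac{(z^2-1)_+^2}{z^2z_0^2}.
$$

Thus (7) fails.

Once $N$ or $\bar c$ grows, divergence of the oracle risk is no longer sufficient.

**Theorem 3.** There is an absolute constant $\eta>0$ with the following property. For every sequence $\bar c=\bar c_n\in[0,n/2]$, there are designs, candidate collections, and means satisfying (C1) with $C_0=2$, with a correct full model and $\varepsilon\sim N(0,I_n)$, such that

$$
\xi_n\asymp\Delta_n\asymp\log n+\bar c^2/n
\qquad\text{and}\qquad
\Pr\{L_n(\hat\lambda)\ge(1+\eta)L_n^*\}\to1.
$$

*Proof.* See the Appendix.

The two terms have different causes. The term $\log n$ arises because $(a,b)$ can single out any model size, and one size may look good by chance. The term $\bar c^2/n$ arises when large biases of different candidates cancel in the average. The last term of (2) then discourages large values of $|c|$, even when they would reduce the loss.

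The simulations of Liang et al. (2011) use $\bar c=n/2$. For that choice, our construction has $\xi_n\asymp n$, no unbiased candidate, and candidate risks of order at most $n$. Their conditions (21) and (22) both hold and $\mathcal D_0=\mathcal D$. Their theorem therefore does not extend to this choice with growing $N$.

## 5. CONCLUDING REMARKS

Under (C1) and (C2), with a correct full model and $\bar c\le n/2$, the oracle risk needed for loss optimality of the OPT estimator over arbitrary designs and candidate collections has order $\sigma^2(\log n+\bar c^2/n)$. The benchmark is the best member of the family (1), as in the original result, and we make no claim relative to the whole simplex.

Theorem 3 is a worst-case statement about this estimator. It uses highly correlated regressors, and weaker conditions may suffice for particular designs. We have not determined the best dependence on $N$ when $N<\log n$. Nor have we settled whether, for $\bar c$ of order $n$, the estimator attains the smallest expected loss among nonrandom triples, which is a less demanding target than $L_n^*$.

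## APPENDIX: PROOFS OF THEOREMS

### Preliminaries

By rescaling, take $\sigma=1$. Write $x=\varepsilon$, $\kappa=-c$, and

$$
e_i=\hat\mu_i-\mu=P_ix-(I_n-P_i)\mu,\qquad r_i=y-\hat\mu_i=x-e_i.
$$

For $w\in\mathbb R^N$, define

$$
e(w)=\sum_iw_ie_i,\qquad P(w)=\sum_iw_iP_i,\qquad F(w)=x'e(w)-\operatorname{tr}P(w).
$$

Put $L(w)=\|e(w)\|^2$ and $R(w)=\|\sum_iw_i(I_n-P_i)\mu\|^2+\operatorname{tr}P(w)^2$. These agree with $L_n$ and $R_n$ on the simplex. An omitted argument is $\lambda$, and matrix norms are operator norms.

Let $\bar r=\sum_i\lambda_ir_i$. Since $y'r_i=\|r_i\|^2$, expanding (2) gives

$$
\hat R-T_n-L=-2F+2(\hat\sigma^2-1)\operatorname{tr}P(\lambda)+2\hat\sigma^2\Gamma,
\qquad
\Gamma=2\kappa\sum_i\lambda_i\frac{r_i'(r_i-\bar r)}{\|r_i\|^2}. \tag{A.1}
$$

**Lemma A.1.** Let $J$ take finitely many values, and let $U$ have conditional law $Q_J$ given $J$. Suppose that $2C_0E\,\mathrm{KL}(Q_J\|\nu)\le\omega^2<\infty$. For symmetric matrices $B_J$ with $\|B_J\|\le\beta$ and vectors $d_J$, put $R_J=\|d_J\|^2+\operatorname{tr}B_J^2$. Then

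$$
\big|(E\|B_JU-d_J\|^2)^{1/2}-(ER_J)^{1/2}\big|\le\beta\omega,
$$

$$
\big|E\{U'(B_JU-d_J)-\operatorname{tr}B_J\}\big|\le2\omega(ER_J)^{1/2}+\beta\omega^2.
$$

*Proof.* Applying (C2) for each value of $J$, write $U=U_0+Y$, where $U_0\sim\nu$ is independent of $J$ and $E\|Y\|^2\le\omega^2$. As $E\|B_JU_0-d_J\|^2=ER_J$, the first claim follows from Minkowski's inequality.

The centered quadratic form has mean zero at $U_0$. Its increment from $U_0$ to $U$ is $Y'(2B_JU_0-d_J)+Y'B_JY$, and $E\|2B_JU_0-d_J\|^2\le4ER_J$. The second claim follows from the Cauchy–Schwarz inequality. ∎

Now fix a symmetric $B$, a vector $d$, and $z>0$. Put $\omega^2=2C_0z$ and $R_0=\|d\|^2+\operatorname{tr}B^2$. With probability at least $1-4e^{-z}$,

$$
\big|\|Bx-d\|-R_0^{1/2}\big|\le\omega\|B\|,\qquad
|x'(Bx-d)-\operatorname{tr}B|\le2\omega R_0^{1/2}+\omega^2\|B\|. \tag{A.2}
$$

Indeed, if one of the four one-sided violations had probability at least $e^{-z}$, conditioning $\nu$ on it would give a law with divergence at most $z$. That law would contradict Lemma A.1.

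Let $1\le u\le n/(50C_0)$ and $S=\|y-Py\|^2$. Apply (A.2) with $z=u$ to the pairs $(I_n,0)$, $(0,-\mu)$, and $(I_n-P,\,P\mu-\mu)$. We obtain an event $\mathcal E$, of probability at least $1-12e^{-u}$, on which

$$
\|x\|\le2\sqrt n,\quad |\mu'x|\le C\sqrt{nu},\quad S\ge\frac n4,\quad
|\hat\sigma^2-1|\le\frac{2\|\mu-P\mu\|^2}{n}+C\sqrt{\frac un}. \tag{A.3}
$$

On $\mathcal E$ we have $n/4\le\|r_i\|^2\le Cn$. Also, on the simplex, $L$, $R$, and $F$ are bounded by $Cn$ in absolute value and are $Cn$-Lipschitz in the $\ell_1$ norm.

Let $V=\sum_i\lambda_i\|r_i-\bar r\|^2$ be the dispersion of the fits. Because each $P_i$ is a projection,

$$
V=y'\hat\mu(\lambda)-\|\hat\mu(\lambda)\|^2=\{\mu+e(\lambda)\}'\{x-e(\lambda)\}.
$$

Consequently,

$$
V\le C\{n(L+u)\}^{1/2}\quad\text{on }\mathcal E. \tag{A.4}
$$

Fix a smooth function $\chi$ on $[0,\infty)$ that is constant near zero and equals the logarithm on $[1/5,\infty)$. Set $\psi(r)=\kappa\chi(\|r\|^2/n)$. The second and third derivatives of $r\mapsto\chi(\|r\|^2)$ are bounded in operator norm, uniformly in the dimension. Thus, with $t=C_1\kappa/n$ for an absolute constant $C_1\ge1$,

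$$
\|\nabla^2\psi(r)\|\le t,\qquad \|\nabla^2\psi(r)-\nabla^2\psi(\tilde r)\|\le tn^{-1/2}\|r-\tilde r\|. \tag{A.5}
$$

On $\mathcal E$ we have $\lambda_i\propto a^{q_i}(n-q_i)^be^{-\psi(r_i)}$ and

$$
\Gamma=\sum_i\lambda_i\{\nabla\psi(r_i)-\nabla\psi(\bar r)\}'(r_i-\bar r),\qquad |\Gamma|\le tV. \tag{A.6}
$$

**Lemma A.2.** Fix $a>0$, $b\ge0$, $0<\kappa\le n$, and $v\ge u$, and put $\Delta=v+\kappa^2/n$. Let $A\subset\mathcal E$ have probability at least $e^{-v}$, and let $E_A$ denote expectation given $A$. Then

$$
|E_AF|\le C\{\Delta(E_AL+\Delta)\}^{1/2},\qquad E_AR\le C(E_AL+\Delta).
$$

*Proof.* Put $\delta=1/(32C_0)$. If $\Delta\ge\delta^2n/C_1^2$, both claims follow from the bounds $|F|,R\le Cn$. Otherwise $t\le\delta$, and we set

$$
\ell=E_AL+\Delta/\delta^2,\qquad s=(\Delta/\ell)^{1/2},\qquad K=\lceil s/t\rceil.
$$

Here $s\le\delta$ and $\ell\le Cn$, so $t\le C_1(\Delta/n)^{1/2}\le Cs$. Together with (A.4), this gives

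$$
s\le Kt\le\min\{Cs,\,1/(16C_0)\},\qquad E_AV^2\le Cn\ell,\qquad tE_AV\le Cs\ell. \tag{A.7}
$$

Draw the error vector $U$ from $Q=\nu(\cdot\mid A)$. Given $U$, draw model indices $J=(j_1,\dots,j_K)$ independently from the weights $\lambda(U)$. Let $\mathcal I$ be the mutual information of $U$ and $J$, which is finite, and let $Q_J$ be the law of $U$ given $J$. Then

$$
E\,\mathrm{KL}(Q_J\|\nu)=\mathcal I+\mathrm{KL}(Q\|\nu)\le\mathcal I+v.
$$

Put $\omega^2=2C_0(\mathcal I+v)$. We first show that $\omega^2\le C\Delta$.

Define $h_i(x)=\psi(x)-\psi(r_i(x))$ and $h_J=\sum_{l=1}^K h_{j_l}$. On $A$, the quantity $\log\Pr(J\mid U=x)$ is the sum of $h_J(x)$, a function of $J$ alone, and a function of $x$ alone. Let $\tilde U\sim Q$ be independent of $J$. Jensen's inequality, applied to the marginal probability of $J$, gives

$$
\mathcal I\le E\{h_J(U)-h_J(\tilde U)\}. \tag{A.8}
$$

The other terms cancel because $U$ and $\tilde U$ have the same law.

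The right side of (A.8) does not depend on how $U$ and $\tilde U$ are coupled given $J$. By (C2) and the triangle inequality through $\nu$, we can arrange that $E\|U-\tilde U\|^2\le4\omega^2$. Since $\|\nabla^2h_J\|\le2Kt$ everywhere, Taylor's formula yields

$$
\mathcal I\le2\omega\{E\|\nabla h_J(U)\|^2\}^{1/2}+4Kt\omega^2. \tag{A.9}
$$

The vector $\nabla\psi(r_i)$ is parallel to $r_i$, so it is fixed by $I_n-P_i$. Hence $\nabla h_i=\nabla\psi(x)-\nabla\psi(r_i)$. Let $\bar g=\sum_i\lambda_i\nabla h_i$. Expanding $\nabla\psi$ about $\bar r$, and using (A.5) and $x-\bar r=e(\lambda)$, we find

$$
\|\bar g\|\le tL^{1/2}+tn^{-1/2}V,\qquad \sum_i\lambda_i\|\nabla h_i-\bar g\|^2\le t^2V.
$$

Conditional independence of the indices and (A.7) now give

$$
E\|\nabla h_J(U)\|^2\le K^2E_A\|\bar g\|^2+Kt^2E_AV\le Cs^2\ell=C\Delta.
$$

Substituting in (A.9) and using $Kt\le1/(16C_0)$, we obtain $\omega^2\le C\omega\Delta^{1/2}+\omega^2/2+2C_0v$. Therefore $\omega^2\le C\Delta$.

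Let $\bar w$ be the vector of relative frequencies of the models in $J$, so that $E(\bar w\mid U)=\lambda(U)$. As $F$ is linear and $R$ is convex in the weights,

$$
EF(\bar w)=E_AF,\qquad ER(\bar w)\ge E_AR.
$$

By (A.7), $EL(\bar w)=E_AL+E_AV/K\le C\ell$. Apply Lemma A.1 with $B_J=P(\bar w)$, $d_J=\{I_n-P(\bar w)\}\mu$, and $\beta=1$. Its first claim gives $ER(\bar w)\le C\ell$, and its second gives $|EF(\bar w)|\le C(\Delta\ell)^{1/2}$. ∎

### Proof of Theorem 1

We prove that, with probability at least $1-Ce^{-u}$,

$$
|F|\le C\{\Delta(L+\Delta)\}^{1/2},\qquad R\le C(L+\Delta) \tag{A.10}
$$

for all triples. Steps 1 and 2 do so with $\Delta=\log n+\kappa^2/n+u$, and Step 3 with $\Delta=N+u$.

*Step 1: a finite grid.* Write $l_q=q\log a+b\log(n-q)$. In the $(\log a,b)$ plane, consider the lines

$$
l_q-l_{q'}=jn^{-2},\qquad j\in\mathbb Z,\quad |j|\le C_2n^3,
$$

for distinct candidate sizes $q$ and $q'$, where $C_2$ is a large integer depending on $C_0$. There are $O(n^5)$ lines, so they determine $O(n^{10})$ sign patterns, zero signs included. Choose one admissible pair $(a,b)$ for each pattern that occurs with $b\ge0$. Combine these pairs with all positive multiples $\kappa\le n$ of $n^{-2}$. This nonrandom grid has at most $n^C$ points.

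Given any triple, take the grid point with the same pattern and with $\kappa$ within $n^{-2}$. The two points share a size $q^*$ maximizing $l_q$. They also share the set of sizes for which $l_q-l_{q^*}<-C_2n$. On $\mathcal E$, the terms $\kappa\log\|r_i\|^2$ differ across models by at most $Cn$. At either point, models of those sizes therefore have total weight at most $2^ne^{Cn-C_2n}\le n^{-2}$.

For every other model, the log weight relative to a fixed model of size $q^*$ differs between the two points by at most $Cn^{-2}$. The two weight vectors are thus within $Cn^{-2}$ in $\ell_1$, and their values of $L$, $R$, and $F$ differ by at most $C/n$. It suffices to prove (A.10) on the grid.

*Step 2: tail bounds.* Fix a grid point. Let $v=u+C_3\log n$ and $\Delta'=v+\kappa^2/n$. Split $\mathcal E$ into the $O(\log n)$ sets on which $2^j\le L+\Delta'<2^{j+1}$. Within each set, consider the three events

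$$
F>C_4(2^j\Delta')^{1/2},\qquad -F>C_4(2^j\Delta')^{1/2},\qquad R>C_42^j.
$$

For $C_4$ large, each has probability less than $e^{-v}$, since otherwise it would contradict Lemma A.2. For $C_3$ large, a union bound over these events and the grid proves (A.10).

*Step 3: the bound in terms of $N$.* Let $0<\epsilon\le1/2$ and $z=N\log(3/\epsilon)+u$. Consider the seminorm

$$
|w|=R(w)^{1/2}+z^{1/2}\|P(w)\|.
$$

The linear maps $e$ and $F$ vanish on its null space. Modulo that space, its unit sphere has an $\epsilon$-net of at most $(3/\epsilon)^N$ points. By (A.2), with probability at least $1-4e^{-u}$, every net point satisfies

$$
|F(w)|\le Cz^{1/2},\qquad \|e(w)\|\le C,\qquad R(w)^{1/2}\le\|e(w)\|+Cz^{1/2}\|P(w)\|,
$$

with $C$ independent of $\epsilon$.

The norm of a linear map is at most twice its maximum on the net. So $|F(w)|\le Cz^{1/2}|w|$ and $\|e(w)\|\le C|w|$ for all $w$. Approximating $w/|w|$ by a net point then gives

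$$
R(w)^{1/2}\le\|e(w)\|+Cz^{1/2}\|P(w)\|+C\epsilon|w|.
$$

Fix $\epsilon$ so that $C\epsilon\le1/2$. On the simplex $\|P(w)\|\le1$, so $|w|\le C\{L(w)+z\}^{1/2}$. This proves (A.10) with $\Delta=N+u$.

*Step 4: conclusion.* The two bounds together give (A.10) with $\Delta=\Delta_n(c)+u$, and hence (5). Since $P(\lambda)$ has rank at most $p$, we have $\operatorname{tr}P(\lambda)\le(pR)^{1/2}$. By (A.3), (A.4), and (A.6),

$$
|\hat\sigma^2-1|\operatorname{tr}P(\lambda)\le C(\Delta R)^{1/2},\qquad
\hat\sigma^2|\Gamma|\le C\{(\kappa^2/n)(L+u)\}^{1/2}.
$$

Inserting these bounds and (A.10) in (A.1) proves (4). ∎

### Proofs of Theorem 2 and Corollary 1

Put $\Delta=\Delta_n+u$, and first let $u\le n/(50C_0)$. On the event constructed for Theorem 1, the definition of $\hat\lambda$ gives

$$
L(\hat\lambda)-C[\Delta\{L(\hat\lambda)+\Delta\}]^{1/2}\le L_n^*+C\{\Delta(L_n^*+\Delta)\}^{1/2}+C/n.
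$$

Completing the squares proves (6). Then (5) gives

$$
R(\hat\lambda)\le C(L_n^*+\Delta). \tag{A.11}
$$

If $u>n/(50C_0)$, then by (A.2), with probability at least $1-4e^{-u}$, every weight vector satisfies $L(w)^{1/2}\le\|x\|+\|\mu\|\le Cu^{1/2}$. Also $R(w)\le Cn\le Cu$. So (6) and (A.11) hold in this case too.

Integrating the tail bound (6) and applying Minkowski's inequality completes (i). Part (ii) follows from (6) and $L(\hat\lambda)\ge L_n^*$. By (A.11), $L_n^*\ge R(\hat\lambda)/C-O_p(\Delta_n)$, which proves (iii).

For the corollary, when $K_0$ is large the right side of (4) is at most $(C/K_0)L+(K_0/4)\{\Delta_n(c)+u\}$. On $\mathcal E$ we have $1/4\le\hat\sigma^2\le C$, so the penalty absorbs the term $K_0c^2/(4n)$ at the selected triple. Comparing with any other triple gives

$$
(1-C/K_0)L(\tilde\lambda)\le(1+C/K_0)L(\lambda(a,b,c))+CK_0\{\Delta_n(c)+u\}.
$$

The claim follows once $K_0\ge2C$. ∎

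### Proof of Theorem 3

Let $\tau=\bar c^2/n$. For large $n$, we use Design A when $\tau\le\log n$ and Design B otherwise. All stochastic remainders below are uniform over $\mathcal D$, and $T$ denotes a quantity that does not depend on the triple.

**Design A.** Put $k=\lceil\log n\rceil$, $M=\lfloor n^{1/20}\rfloor$, $D=(\log M)^{1/2}$, and $\sin\alpha=D/M$. Take orthonormal vectors $f_0,\dots,f_M,g_1,\dots,g_{M^3}$ orthogonal to $X$. The auxiliary regressors are $f_0$, the $g_l$, and

$$
z_j=f_0\cos\alpha+f_j\sin\alpha,\qquad j=1,\dots,M.
$$

Let $\mu=Mf_0$. For each $j\le M$, the candidates of class $j$ contain $z_j$ and any $j$ of the $g_l$. Then $k\le\xi_n\le k+2+D^2$, so $\xi_n\asymp\Delta_n\asymp\log n$.

Uniformly in $i$, we have $\|r_i\|^2=S+O_p(M^3)$, and both $\|e_i\|^2$ and $x'e_i-q_i$ are $O_p(M^3)$. Replacing $c$ by zero multiplies each weight by $1+O_p(\bar cM^3/n)$. It therefore changes $L$ and $F$ by $O_p(\bar cM^6/n)=o_p(1)$. The terms involving $\hat\sigma^2-1$ and $\Gamma$ in (A.1) are also $o_p(1)$.

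At $c=0$ the weights are equal within classes, and class $j$ has total weight

$$
w_j\propto\binom{M^3}{j}a^j(n-k-1-j)^b.
$$

Write $x_j=f_j'x$, so that $\max_j|x_j|=O_p(D)$. Direct calculation shows that $z_jz_j'y-\mu$ equals $x_0f_0+Df_j$ plus a vector in the span of $f_0$ and $f_j$ of length $O_p(D^2/M)$.

On the span of the $g_l$, the matrix $P(\lambda)$ is the identity times $M^{-3}\sum_jjw_j\le M^{-2}$. This span contributes $O_p(M^{-1})$ to $L$ and $O_p(M^{-1/2})$ to $F$. With $P_X$ the projection onto the columns of $X$, we obtain

$$
L=\|P_Xx\|^2+x_0^2+D^2\|w\|^2+o_p(1),\qquad
\hat R=T+D^2\|w\|^2-2D\sum_{j=1}^Mw_jx_j+o_p(1). \tag{A.12}
$$

For $b=0$ and $a/(1+a)=1/(2M^2)$, the vector $w$ is a binomial law with mean $M/2$, conditioned on $\{1,\dots,M\}$. Then $\|w\|^2=O(M^{-1/2})$, so

$$
L_n^*=\|P_Xx\|^2+x_0^2+o_p(1)=\{1+o_p(1)\}\log n.
$$

Taking $\log a=b/(n-k-1-j)$ and $b\to\infty$ concentrates $w$ on any given class $j$. With probability tending to one, $\max_{j\ge1}x_j\ge D$, so $\inf\hat R\le T-D^2+o_p(1)$. By (A.12), the vector $\hat w$ corresponding to the selected pair $(a,b)$ satisfies $\sum_j\hat w_jx_j\ge D/3$ with probability tending to one.

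With probability at least $1-M^{-5/2}$, every interval $I\subset\{1,\dots,M\}$ satisfies $\sum_{j\in I}x_j\le3D|I|^{1/2}$. The sequence $\hat w$ is log-concave, so its level sets $I_s=\{j:\hat w_j>s\}$ are intervals. Since $\int_0^\infty|I_s|\,ds=1$, the Cauchy–Schwarz inequality gives

$$
\frac D3\le\int_0^{\max_j\hat w_j}\sum_{j\in I_s}x_j\,ds\le3D\big(\max_j\hat w_j\big)^{1/2}.
$$

Thus $\|\hat w\|^2\ge9^{-4}$ and $L(\hat\lambda)-L_n^*\ge9^{-4}D^2-o_p(1)$. As $D^2\sim(\log n)/20$, the claim holds for Design A.

**Design B.** Let $k=1$, $C_*=1+e^{20}$, and $\epsilon=1/(24C_*)$. Define

$$
\sin^2\alpha=\frac{\epsilon\bar c}{n},\qquad \theta^2=\epsilon^2\tau+\frac{20n}{\bar c},\qquad G=\frac{\bar c\theta^2}{n},\qquad \phi_0=\frac{\epsilon\tau^{1/2}}{\theta},
$$

$$
M_1=\lceil1/\phi_0\rceil,\qquad M_2=\lceil e^{G/4}\rceil,\qquad h=\lceil\log_2\max(M_1,M_2)\rceil.
$$

Since $\log n<\tau\le n/4$, we have $\theta\to\infty$ and $\theta^2\le\epsilon^2n/4+o(n)$. Also $G\ge20$, $\phi_0<1$, and $h\le\epsilon^2\tau+\log n+O(1)$.

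Take orthonormal vectors $f_1,\dots,f_4$, $g_1,\dots,g_h$, $\tilde g_1,\dots,\tilde g_h$ orthogonal to $X$, and let $\mu=n^{1/2}f_1+\theta f_3$. The auxiliary regressors are $z_\pm=f_1\cos\alpha\pm f_2\sin\alpha$, $f_3$, $f_4$, and the $h$ pairs $(g_l,\ g_l+n^{-4}\tilde g_l)$. Condition (C1) holds with $C_0=2$.

Every candidate contains one regressor from each pair. Using distinct choices from the pairs within each type, take

- $M_1$ models of type 1, which also contain $z_+$ and $f_3$;
- $M_2$ models of type 2, which also contain $z_+$ and $f_4$;
- one model of type 3, which also contains $z_-$, $f_3$, and $f_4$.

Replacing the regressor chosen from the $l$th pair by $g_l$, for all $l$, changes each $P_i$ by at most $n^{-4}$ in norm. It multiplies each weight by $1+O_p(n^{-3})$ and changes $L$ and $\hat R$ by $o_p(1)$. We make this replacement, so that all models of a type have the same fit.

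Let $\pi$ be the total weight of types 1 and 2, and let $\phi$ be the share of type 2 in that total. These two types have the same size, and type 3 has one more regressor. Hence $\phi$ depends on the triple only through $\kappa$, while $\pi$ takes every value in $(0,1)$ as $a$ varies. The squared bias $\|\{I_n-P(\lambda)\}\mu\|^2$ is

$$
\Lambda=\epsilon^2\tau+(2\pi-1)^2\epsilon\bar c\cos^2\alpha+\pi^2\phi^2\theta^2. \tag{A.13}
$$

This formula holds for arbitrary weights, so $\epsilon^2\tau\le\xi_n\le\epsilon^2\tau+h+4$. Thus $\xi_n\asymp\Delta_n\asymp\tau$.

The fits differ only in the span of $f_1,\dots,f_4$, and $\Lambda\ge\epsilon^2\tau\to\infty$. Therefore

$$
L=\chi^2_{h+1}+\Lambda\{1+o_p(1)\},\qquad \hat R=T+\Lambda\{1+o_p(1)\}+2\hat\sigma^2\Gamma, \tag{A.14}
$$

where the chi-squared variable does not depend on the triple.

The remaining statements hold with probability tending to one. We have $0.9n\le S\le1.1n$ and $\|(P-P_i)y\|^2\le n/20$ for all $i$. On the ball $\|z\|^2\le n/20$, the Hessian of $\kappa\log(S+\|z\|^2)$ has smallest eigenvalue

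$$
\frac{2\kappa(S-\|z\|^2)}{(S+\|z\|^2)^2}\ge\frac{\kappa}{n}.
$$

All residuals have the same component $y-Py$, so the identity in (A.6) gives $\Gamma\ge\kappa V/n$. The $f_2$ coordinate of the type 3 fit differs from that of the other fits by $2\sin\alpha\cos\alpha\,f_1'y$ in absolute value. Hence

$$
\Gamma\ge3\pi(1-\pi)\epsilon\bar c\kappa/n. \tag{A.15}
$$

The residual sum of squares of type 2 exceeds that of type 1 by $\theta^2\{1+o_p(1)\}$. It follows that

$$
\frac{M_2}{M_1}e^{-2\kappa\theta^2/n}\le\frac{\phi}{1-\phi}\le\frac{M_2}{M_1}e^{-\kappa\theta^2/(2n)},
\qquad
\frac{\phi_0e^{G/4}}2\le\frac{M_2}{M_1}\le2\phi_0e^{G/4}. \tag{A.16}
$$

Consider first $\pi=1/2$ and $\kappa=0$, where $\Gamma=0$. If $\epsilon^2\tau\ge20n/\bar c$, then $\phi^2\theta^2\le2\epsilon^2\tau$. Otherwise $G\le40$, and (A.16) gives $\phi^2\theta^2\le4e^{20}\epsilon^2\tau$. In both cases $\Lambda\le C_*\epsilon^2\tau$.

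By (A.14), the selected triple therefore satisfies $\Lambda+\Gamma\le2C_*\epsilon^2\tau$. Since $\tau\le\bar c/2$, (A.13) gives $(2\pi-1)^2\le2C_*\epsilon<1/9$, so $1/3\le\pi\le2/3$. Then (A.15) gives $\kappa/\bar c\le3C_*\epsilon=1/8$, and (A.16) gives $\phi\ge\phi_0/3$. At the selected triple,

$$
\Lambda\ge(1+1/81)\epsilon^2\tau.
$$

At $\pi=1/2$ and $\kappa=\bar c$, however, (A.16) gives $\phi\le2e^{-5}\phi_0$, so

$$
\Lambda\le(1+e^{-10})\epsilon^2\tau.
$$

By (A.14), $L(\hat\lambda)-L_n^*\ge\epsilon^2\tau/100$, while $L_n^*\le3\tau$. This proves the claim for Design B. Taking the smaller of the constants from the two designs completes the proof. ∎

## REFERENCES

Aminian, G., Bu, Y., Toni, L., Rodrigues, M. R. D., and Wornell, G. (2021), "Characterizing the Generalization Error of Gibbs Algorithm With Symmetrized KL Information," arXiv:2107.13656.

Barnhard, H. (2026), "Assumption-Lean Shrinkage and Model Averaging for Spatial Parameters," arXiv:2606.12324.

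Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Buckland, S. T., Burnham, K. P., and Augustin, N. H. (1997), "Model Selection: An Integral Part of Inference," *Biometrics*, 53, 603–618.

Fang, F., Yuan, C., and Tian, W. (2023), "An Asymptotic Theory for Least Squares Model Averaging With Nested Models," *Econometric Theory*, 39, 412–441.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Liang, H., Zou, G., Wan, A. T. K., and Zhang, X. (2011), "Optimal Weight Choice for Frequentist Model Average Estimators," *Journal of the American Statistical Association*, 106, 1053–1066.

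Marton, K. (1996), "Bounding $\bar d$-Distance by Informational Divergence: A Method to Prove Measure Concentration," *The Annals of Probability*, 24, 857–866.

Otto, F., and Villani, C. (2000), "Generalization of an Inequality by Talagrand and Links With the Logarithmic Sobolev Inequality," *Journal of Functional Analysis*, 173, 361–400.

Peng, J. (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Peng, J., Li, Y., and Yang, Y. (2025), "On Optimality of Mallows Model Averaging," *Journal of the American Statistical Association*, 120, 1152–1163.

Pisier, G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique.

Russo, D., and Zou, J. (2016), "Controlling Bias in Adaptive Data Analysis Using Information Theory," in *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*, 1232–1240.

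Talagrand, M. (1996), "Transportation Cost for Gaussian and Other Product Measures," *Geometric and Functional Analysis*, 6, 587–600.

Wan, A. T. K., Zhang, X., and Zou, G. (2010), "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156, 277–283.

Xu, A., and Raginsky, M. (2017), "Information-Theoretic Analysis of Generalization Capability of Learning Algorithms," arXiv:1705.07809.

Xu, W., and Zhang, X. (2024), "On Asymptotic Optimality of Least Squares Model Averaging When True Model Is Included," arXiv:2411.09258.

Zhang, X. (2021), "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.
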